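# How Wrong Can the Hypothetical Information Be? Sharp Bounds on the Perceived Information of Gaussian Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Hypothetical Information* (HI) of a leakage model was proposed at Crypto 2019 as a cheap upper bound on its *Perceived Information* (PI). This bound is now known to fail when the model's assumptions are wrong. We ask by how much it can fail, for a uniform target with $q$ values. For Gaussian templates with a pooled covariance and correct class means, we prove that $\mathrm{PI}\le 2\,\mathrm{HI}$ for every leakage distribution, in every dimension, and that the constant 2 is optimal. Errors on the means add an explicit term. The bound also holds deterministically for cross-validation with balanced folds, with an explicit correction of the covariance if it varies between folds. We then consider moment-matched product templates from an exponential family whose mean statistics are attained at points. Their worst-case ratio PI/HI lies between $1+\kappa$ and $e(1+\kappa)$, where $\kappa\ge1$ measures the asymmetry of the Kullback-Leibler divergence, and it equals 2 only for Gaussian location families. Finally, for Gaussian templates with one covariance per class and correct first two moments, the worst-case ratio over all dimensions is $(2+o(1))\ln q/\ln\ln q$.

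## 1 Introduction

**State-of-the-art.** A profiled side-channel evaluation fits a model to the leakage of a device, and then measures how much information this model extracts. The usual metric for the second step is the Perceived Information (PI) [15], which is estimated by cross-validation [6]. The Hypothetical Information (HI) [5] is what the same model would extract if the device followed it exactly. It depends on the model alone and needs no test traces.

Bronchain, Hendrickx, Massart, Olshevsky and Standaert [1] proved that the PI is at most the Mutual Information (MI), and that the HI of the empirical distribution is at least the MI on average. Since empirical distributions converge slowly in high dimensions, they also proposed to bound the PI of simplified models by their HI, and supported this with experiments on Gaussian templates [2]. Masure, Cassiers, Hendrickx and Standaert [14] showed that this last inequality is false in general, and turned to another metric, the training information.

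The size of the failure was left undetermined. If the PI of a Gaussian template could be arbitrarily larger than its HI, a reported Gaussian HI would mean nothing without a test of the noise distribution. If the ratio is bounded, it keeps a meaning on every device. We therefore ask: *how large can PI/HI be when the model is correctly fitted but its distributional assumption is false?*

**Contribution.** We answer this question for a uniform target with $q$ values.

First, for templates with a pooled covariance [3] and the true class means, the worst-case ratio is exactly 2, for every $q$ and every dimension. The noise may be heavy-tailed and may depend on the target. Wrong means add a term that is also sharp (Theorem 1 and Proposition 1).

Second, the inequality holds for the cross-validated PI on every data set with balanced folds, without any sampling assumption. If the folds share one covariance matrix, this PI is at most twice the HI computed from the means of all the traces. If they do not, the same holds with an explicit effective covariance (Theorem 2). For leave-one-out validation with everything re-estimated, the factor is close to 2 unless a single fold dominates the sample covariance (Corollary 1).

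Third, we show what makes pooled templates special. Among exponential families whose mean statistics are attained at points, moment-matched product templates have a bounded ratio exactly when the Kullback-Leibler (KL) divergence is symmetric up to a constant. No such family achieves a ratio below 2 (Theorem 3). For moment-matched Gaussian templates with one covariance per class, the ratio is unbounded, and we determine its growth in $q$ including the leading constant (Theorem 4).

**Related works.** Haussler and Opper [9] and Kolchinsky and Tracey [12] bound the information in a mixture by pairwise divergences. We use their bounds in Section 3.4. Together with Jensen's inequality, they would give a factor 4 for pooled templates with exact means. The PI is also closely related to achievable rates in mismatched decoding. There, Lapidoth [13] showed that nearest-neighbor decoding of Gaussian codebooks has a rate that depends on the additive noise only through its power. With a finite set of class means, the PI does depend on the shape of the noise.

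Our proofs use the variational inequality for log-sums, as in [10], and the I-MMSE formula of Guo, Shamai and Verdú [8]. They also use couplings of a distribution with itself that trade information against squared distance, which are studied in entropic optimal transport [16]. Building such a coupling by posterior resampling is a known idea, used for example in [7] with the data processing inequality. That argument would give a factor 3 here. Lemma 2 obtains the optimal factor by estimating the loss in the data processing step.

## 2 Notations and background

All logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the semidefinite order. Model covariance matrices are positive definite.

**Devices and models.** The target $Y$ is uniform on $\{1,\dots,q\}$, with $q\ge2$. A *device* $\mathsf p$ specifies the distribution of the leakage $L$ given each value of $Y$. It may be discrete, and in particular it may be the empirical distribution of a test set. A *model* $\mathsf m$ is a list of positive densities $\mathsf m_1,\dots,\mathsf m_q$ on the leakage space.

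**Perceived and hypothetical information.** The definitions in [1] can be written as:
$$
\mathrm{PI}(\mathsf m;\mathsf p)=-\mathsf E\ln\Big(\frac1q\sum_{z}\frac{\mathsf m_z(L)}{\mathsf m_Y(L)}\Big),\qquad \mathrm{HI}(\mathsf m)=\mathrm{PI}(\mathsf m;\mathsf m),\tag{1}
$$
where $(Y,L)$ follows the device. The PI is well defined in $[-\infty,\ln q]$. The HI is the mutual information $I(Y;L)$ of a device that follows the model. Ratios PI/HI are only considered when $\mathrm{HI}>0$.

**Gaussian templates.** A Gaussian template is a model $\mathsf m_y=\mathcal N(a_y,\Sigma_y)$ on $\mathbb R^d$. It is *matched* to a device if $a_y$ and $\Sigma_y$ are the mean and covariance of $L$ given $Y=y$. It is *pooled* if all the $\Sigma_y$ equal one matrix $\Sigma$. In that case we denote it by $(a,\Sigma)$, with $a=(a_1,\dots,a_q)$.

**Exponential templates.** Let $\mathcal F$ be a minimal exponential family of positive densities
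$$
f_\theta(l)=h(l)\exp\big(\langle\theta,T(l)\rangle-A(\theta)\big),
$$
with $\theta$ in a nonempty open convex subset of $\mathbb R^s$, $s\ge1$. The function $A$ is smooth and strictly convex, and $\nabla A(\theta)$ is the mean of $T$ under $f_\theta$.

An *$\mathcal F$-template* is a model $\mathsf m_y(l)=\prod_i f_{\theta_{y,i}}(l_i)$ with finitely many components. It is *matched* to a device if $\mathsf E[T(L_i)\mid Y=y]=\nabla A(\theta_{y,i})$ for all $y$ and $i$. The components of the device need not be independent. Matched templates are the limits of maximum likelihood profiling, so they have assumption errors but no estimation errors.

**Other useful facts.** We will use four known results.

- *Reference densities* [4]. For every density $r$:
$$
\mathrm{HI}(\mathsf m)\le\frac1q\sum_y \mathrm{KL}(\mathsf m_y\|r).\tag{2}
$$

- *Maximum entropy* [4]. If $B$ is the covariance matrix of $a_Y$, then:
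$$
2\,\mathrm{HI}(a,\Sigma)\le\ln\det(\mathrm{Id}+\Sigma^{-1}B)\le\operatorname{tr}(\Sigma^{-1}B).\tag{3}
$$

- *I-MMSE formula* [8]. Let $X$ be a square-integrable random vector and $Z$ an independent standard Gaussian vector. The function $\mathrm{mmse}(t)=\mathsf E|X-\mathsf E[X\mid\sqrt tX+Z]|^2$ is non-increasing, and:
$$
I(X;X+Z)=\frac12\int_0^1\mathrm{mmse}(t)\,dt.\tag{4}
$$

- *Pairwise bounds* [9, 12]. For a non-negative $q\times q$ matrix $D$, let:
$$
\Phi(D)=-\frac1q\sum_y\ln\Big(\frac1q\sum_z e^{-D(y,z)}\Big).
$$
Let $K(y,z)=\mathrm{KL}(\mathsf m_y\|\mathsf m_z)$ and $C_\alpha(y,z)=-\ln\int\mathsf m_y^{1-\alpha}\mathsf m_z^{\alpha}$, with $0<\alpha<1$. Then $\Phi(C_\alpha)\le\mathrm{HI}\le\Phi(K)$. The function $\Phi$ is increasing in each entry, and Jensen's inequality gives $\Phi(\lambda D)\le\lambda\Phi(D)$ for $\lambda\ge1$. Hence, for $\lambda\ge1$:
$$
D\le\lambda C_\alpha\ \text{entrywise}\quad\Longrightarrow\quad\Phi(D)\le\lambda\,\mathrm{HI}.\tag{5}
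$$

## 3 Theoretical bounds for the PI metric

Our approach for pooled templates is to compare the correct class $Y$ with a single random competitor $Y'$. Every competitor yields a bound on the PI that depends on the device only through its class means. We then take as competitor a sample from the posterior distribution on the *hypothetical* device, which links this bound to the HI.

### 3.1 Technical lemmas

We call $Y'$ a *competitor* if $(Y,Y')$ and $(Y',Y)$ have the same distribution. In particular, $Y'$ is uniform. For two lists $u,v$ of $q$ vectors, we set:
$$
Q(u,v)=\tfrac12\,\mathsf E\langle u_Y-u_{Y'},v_Y-v_{Y'}\rangle=\mathsf E\langle u_Y-u_{Y'},v_Y\rangle .
$$
This is a symmetric positive semidefinite bilinear form. Matrices act on lists entry by entry.

**Lemma 1.** *If the device has finite class means $b_y=\mathsf E[L\mid Y=y]$, then for every pooled template $(a,\Sigma)$ and every competitor:*
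$$
\mathrm{PI}\big((a,\Sigma);\mathsf p\big)\le I(Y;Y')+Q(\Sigma^{-1}a,b).
$$

*Proof.* Let $w(z|y)=\Pr(Y'=z\mid Y=y)$, and take $Y'$ independent of $L$ given $Y$. Fix $y$ and $l$. Dropping the terms with $w(z|y)=0$ and using the concavity of the logarithm, we get:
$$
\ln\Big(\frac1q\sum_z\frac{\mathsf m_z(l)}{\mathsf m_y(l)}\Big)\ge\sum_{z}w(z|y)\ln\frac{\mathsf m_z(l)}{q\,w(z|y)\,\mathsf m_y(l)} .
$$
Since $\mathsf E\ln(q\,w(Y'|Y))=I(Y;Y')$, averaging gives:
$$
\mathrm{PI}\le I(Y;Y')+\mathsf E\ln\frac{\mathsf m_Y(L)}{\mathsf m_{Y'}(L)} .
$$
For a pooled template, the last logarithm equals:
$$
\langle\Sigma^{-1}(a_Y-a_{Y'}),L\rangle-\tfrac12a_Y^T\Sigma^{-1}a_Y+\tfrac12a_{Y'}^T\Sigma^{-1}a_{Y'} .
$$
The two quadratic terms cancel in expectation, and $\mathsf E[L\mid Y,Y']=b_Y$. □

**Lemma 2.** *For every pooled template $(c,\Sigma)$, there is a competitor such that:*
$$
I(Y;Y')+Q(\Sigma^{-1}c,c)\le2\,\mathrm{HI}(c,\Sigma),
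$$
*and such that $Q(u,u)\le\mathsf E|u_Y|^2$ for every list $u$.*

*Proof.* Let $x=\Sigma^{-1/2}c$, $X=x_Y$ and $G=X+Z$, with $Z$ an independent standard Gaussian vector. Then $\mathrm{HI}=I(Y;G)=I(X;G)$. Draw $Y'$ from the conditional distribution of $Y$ given $G$, independently of $Y$ given $G$, and let $X'=x_{Y'}$.

The variables $Y$ and $Y'$ are i.i.d. given $G$, so $Y'$ is a competitor and:
$$
Q(u,u)=\mathsf E\big|u_Y-\mathsf E[u_Y\mid G]\big|^2\le\mathsf E|u_Y|^2 .
$$
Writing $M=\mathrm{mmse}(1)$, we have in particular $Q(\Sigma^{-1}c,c)=\frac12\mathsf E|X-X'|^2=M$.

We now split $G$ into $N$ noisier observations. Let $V_i=X+\sqrt N Z_i$ for $1\le i\le N$, with independent standard Gaussian vectors $Z_i$, and realize $G$ as their average. This average is sufficient for $Y$. We may therefore draw $Y'$ from the posterior given $V=(V_1,\dots,V_N)$ without changing the distribution of $(Y,Y')$. The pairs $(Y',V)$ and $(Y,V)$ have the same distribution, and $Y$ and $Y'$ are independent given $V$. By the chain rule:
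$$
\mathrm{HI}=I(Y';V)=I(Y';Y,V)=I(Y;Y')+I(Y';V\mid Y).\tag{6}
$$

To bound the last term from below, let $\mu_i=\mathsf E[X\mid V_1,\dots,V_{i-1}]$ and:
$$
M_i=\mathsf E|X-\mu_i|^2=\mathrm{mmse}\big((i-1)/N\big).
$$
Let $r(v|y,z)$ be the density under which each $V_i$, given the previous ones, is Gaussian with mean $x_y+x_z-\mu_i$ and covariance $N\cdot\mathrm{Id}$. Let $p(v|y)$ be the density of $V$ given $Y=y$. Since the KL divergence from the true density of $V$ given $(Y,Y')$ to $r$ is non-negative:
$$
I(Y';V\mid Y)\ge\mathsf E\ln\frac{r(V|Y,Y')}{p(V|Y)}
=\frac1{2N}\sum_{i=1}^N\mathsf E\Big(|V_i-X|^2-|V_i-X-X'+\mu_i|^2\Big).
$$
Expanding the squares, the expression in parentheses equals:
$$
\Big(|V_i-\mu_i|^2-|V_i-X'|^2\Big)-2\langle X-\mu_i,X'-\mu_i\rangle .
$$
The first part depends only on $(X',V)$, so its expectation is unchanged if we replace $X'$ by $X$. As $Z_i$ is independent of $(X,\mu_i)$, this expectation is $M_i$. For the second part:
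$$
2\,\mathsf E\langle X-\mu_i,X'-\mu_i\rangle=\mathsf E|X-\mu_i|^2+\mathsf E|X'-\mu_i|^2-\mathsf E|X-X'|^2=2M_i-2M.
$$
Hence $I(Y';V\mid Y)\ge M-\frac1{2N}\sum_iM_i$, and Equation 6 gives:
$$
I(Y;Y')+M\le\mathrm{HI}+\frac1{2N}\sum_{i=1}^N\mathrm{mmse}\Big(\frac{i-1}N\Big).
$$
The left-hand side does not depend on $N$. By Equation 4, the last term tends to $\mathrm{HI}$ as $N\to\infty$. □

The next lemma handles cross-validation. Given $k\ge2$ positive definite matrices $\Sigma_1,\dots,\Sigma_k$ with average $\bar\Sigma$, we define their *effective covariance* $\Sigma_*$ by:
$$
\Sigma_*^{-1}=\bar\Sigma^{-1}+\frac{k^2}{4(k-1)}\Big(\frac1k\sum_j\Sigma_j^{-1}-\bar\Sigma^{-1}\Big).\tag{7}
$$
If all the $\Sigma_j$ are equal, then $\Sigma_*$ is their common value.

**Lemma 3.** *The right-hand side of Equation 7 is positive definite. Moreover, if $v_1,\dots,v_k$ are vectors with average $v$, and $u_j$ is their average without $v_j$, then:*
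$$
\frac1k\sum_ju_j^T\Sigma_j^{-1}v_j\le v^T\Sigma_*^{-1}v .
$$

*Proof.* Write $P_j=\Sigma_j^{-1}$, $\bar P=\frac1k\sum_jP_j$ and $P_0=\bar\Sigma^{-1}$. Expanding the products gives:
$$
\frac1k\sum_j(P_j-P_0)\Sigma_j(P_j-P_0)=\bar P-P_0 .\tag{8}
$$
Thus $\bar P\succeq P_0$, which proves the first claim.

Let $\delta_j=v_j-v$ and $w_j=(P_j-P_0)v$. We have $u_j=v-\delta_j/(k-1)$ and $\sum_jv^TP_0\delta_j=0$. Therefore:
$$
\frac1k\sum_ju_j^TP_jv_j=v^T\bar Pv+\frac1{k(k-1)}\sum_j\Big((k-2)\,w_j^T\delta_j-\delta_j^TP_j\delta_j\Big).
$$
Completing the square bounds the $j$th summand by $\frac{(k-2)^2}4w_j^T\Sigma_jw_j$. By Equation 8, the right-hand side is then at most:
$$
v^T\Big(\bar P+\frac{(k-2)^2}{4(k-1)}(\bar P-P_0)\Big)v=v^T\Sigma_*^{-1}v,
$$
where we used $4(k-1)+(k-2)^2=k^2$. □

The remaining lemmas are needed for the other model families.

**Lemma 4.** *A Gaussian template or an $\mathcal F$-template that is matched to the device satisfies $\mathrm{PI}\le\Phi(K)$. Equality holds if all the ratios $\mathsf m_z(L)/\mathsf m_Y(L)$ are almost surely constant given $Y$.*

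*Proof.* The function $\ln(\mathsf m_z/\mathsf m_y)$ is affine in the statistics whose means are matched. Its expectation given $Y=y$ is therefore the same on the device as under $\mathsf m_y$, namely $-K(y,z)$. The result follows from Equation 1 and Jensen's inequality for the concave function $(t_z)_z\mapsto-\ln(\frac1q\sum_ze^{t_z})$. □

**Lemma 5.** *Let $f$ and $g$ be positive densities such that $u=\mathrm{KL}(f\|g)$ and $v=\mathrm{KL}(g\|f)$ are positive and finite. The model with $q$ components defined by $\mathsf m_y(l)=f(l_y)\prod_{i\ne y}g(l_i)$ satisfies:*
$$
0<\mathrm{HI}\le u,\qquad\Phi(K)=-\ln\Big(\frac1q+\frac{q-1}q\,e^{-u-v}\Big).
$$

*Proof.* The $\mathsf m_y$ are distinct, so $\mathrm{HI}>0$. The upper bound is Equation 2 with $r(l)=\prod_ig(l_i)$. For $y\ne z$, the densities $\mathsf m_y$ and $\mathsf m_z$ differ only in components $y$ and $z$, so $K(y,z)=u+v$. □

**Lemma 6.** *Consider two classes $y,z$ of a Gaussian template, and let $0<\alpha<1$ and $\beta\ge1$. If $\Sigma_y\preceq\beta\Sigma_z$, then:*
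$$
K(y,z)\le\Big(\frac1\alpha+\frac\beta{1-\alpha}\Big)C_\alpha(y,z).
$$
*Otherwise, $2C_\alpha(y,z)\ge(1-\alpha)\ln\beta+\ln\alpha$.*

*Proof.* After an affine change of variables, $\mathsf m_z=\mathcal N(0,\mathrm{Id})$ and $\mathsf m_y=\mathcal N(\delta,\operatorname{diag}(r_i))$. Gaussian integration gives:
$$
2K=\sum_i\big(\varphi(r_i)+\delta_i^2\big),\qquad 2C_\alpha=\sum_i\big(\psi(r_i)+\gamma(r_i)\,\delta_i^2\big),
$$
where:
$$
\varphi(r)=r-1-\ln r,\qquad\psi(r)=\ln(1-\alpha+\alpha r)-\alpha\ln r,\qquad\gamma(r)=\frac{\alpha(1-\alpha)}{1-\alpha+\alpha r}.
$$
We have $\varphi(1)=\psi(1)=0$ and $\psi'=\gamma\varphi'$. The derivative $\varphi'$ has the sign of $r-1$, and $\gamma$ is positive and decreasing. Integrating from 1 shows that $\psi\ge0$ everywhere, and that $\psi(r)\ge\gamma(\beta)\varphi(r)$ for $r\le\beta$.

If all the $r_i$ are at most $\beta$, we obtain $C_\alpha\ge\gamma(\beta)K$, which is the first claim. If some $r_i$ exceeds $\beta$, then $2C_\alpha\ge\psi(r_i)\ge\ln(\alpha r_i^{1-\alpha})$, which gives the second one. □

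### 3.2 Bound for pooled templates

Lemmas 1 and 2 together give our main inequality.

**Theorem 1.** *Consider a uniform target, a device with finite class means $b_y$, and a pooled template $(a,\Sigma)$. Let $\Delta^2=\frac1q\sum_y(b_y-a_y)^T\Sigma^{-1}(b_y-a_y)$. The PI of this template satisfies:*
$$
\mathrm{PI}\le2\,\mathrm{HI}(a,\Sigma)+\Delta\sqrt{2\,\mathrm{HI}(a,\Sigma)},\tag{9}
$$
$$
\mathrm{PI}\le2\,\mathrm{HI}\Big(\frac{a+b}2,\Sigma\Big).\tag{10}
$$
*In particular, $\mathrm{PI}\le2\,\mathrm{HI}$ whenever the template has the correct class means.*

*Proof.* Multiplying the leakage by $\Sigma^{-1/2}$ changes none of these quantities, so we may assume that $\Sigma=\mathrm{Id}$. Take the competitor of Lemma 2 for $c=a$. By Lemma 1:
$$
\mathrm{PI}\le I(Y;Y')+Q(a,a)+Q(a,b-a)\le2\,\mathrm{HI}(a,\Sigma)+Q(a,b-a).
$$
Lemma 2 also gives $Q(a,a)\le2\,\mathrm{HI}(a,\Sigma)$ and $Q(b-a,b-a)\le\Delta^2$. Equation 9 follows from the Cauchy-Schwarz inequality for $Q$.

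For Equation 10, take instead the competitor for $c=(a+b)/2$. Then $Q(a,b)=Q(c,c)-\frac14Q(b-a,b-a)\le Q(c,c)$, and we conclude with Lemmas 1 and 2. □

Theorem 1 does not require $\Sigma$ to be the true noise covariance. Adding this requirement does not improve it, whatever the shape of the leakage function.

**Proposition 1.** *Fix $\Sigma$, a nonzero list $a$ with $\sum_ya_y=0$, and $t\ge0$. For $0<\varepsilon<1$, let $W_\varepsilon$ be independent of $Y$ with distribution:*
$$
(1-\varepsilon)\,\mathcal N(0,\varepsilon\Sigma)+\varepsilon\,\mathcal N\big(0,(\varepsilon^{-1}-1+\varepsilon)\Sigma\big).
$$
*Consider the template $(a,\sigma^2\Sigma)$ and the device $L=(1+t)a_Y+\sigma W_\varepsilon$, whose noise covariance is $\sigma^2\Sigma$. As $\varepsilon\to0$ and then $\sigma\to\infty$, the ratio between the two sides of Equation 9 tends to 1. For $t=0$, the template is matched and $\mathrm{PI}/\mathrm{HI}\to2$.*

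*Proof.* Let $x=\sigma^{-1}\Sigma^{-1/2}a$ and $s=\mathsf E|x_Y|^2$, so that $s$ is proportional to $\sigma^{-2}$. For a pooled template, the logarithm in Equation 1 is a log-sum-exp of affine functions of $L$, and hence is Lipschitz in $L$. Moreover, $\mathsf E|\Sigma^{-1/2}W_\varepsilon|\le2\sqrt{d\varepsilon}$. As $\varepsilon\to0$, the PI therefore tends to that of the noise-free device:
$$
-\frac1q\sum_y\ln\Big(\frac1q\sum_z\exp\big((1+t)\langle x_z-x_y,x_y\rangle-\tfrac12|x_z|^2+\tfrac12|x_y|^2\big)\Big).
$$
The exponents are $O(\sigma^{-2})$, and their average over $(y,z)$ is $-(1+t)s$. This limit thus equals $(1+t)s+O(\sigma^{-4})$.

On the other hand, $\Delta=t\sqrt s$, and $2\,\mathrm{HI}\le s$ by Equation 3. The right-hand side of Equation 9 is therefore at most $(1+t)s$, and it is at least the PI by Theorem 1. □

### 3.3 Bound for the cross-validated PI

Suppose that we have $n$ traces per class, split into $k\ge2$ *balanced* folds, each containing $n/k$ traces of every class. For fold $j$, we build a pooled template $(a^j,\Sigma_j)$, where $a^j$ lists the class means of the traces outside this fold. The matrices $\Sigma_j$ may depend on the data in any way.

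The cross-validated PI, denoted $\widehat{\mathrm{PI}}$, is the average over $j$ of the PI of this template on the empirical distribution of fold $j$. We denote by $c$ the list of class means of all the traces.

**Theorem 2.** *For every data set with balanced folds, and with $\Sigma_*$ given by Equation 7:*
$$
\widehat{\mathrm{PI}}\le2\,\mathrm{HI}(c,\Sigma_*).
$$
*More generally, $\widehat{\mathrm{PI}}\le2\lambda\,\mathrm{HI}(c,\Sigma)$ whenever $\lambda\ge1$ and $\Sigma_*^{-1}\preceq\lambda\Sigma^{-1}$.*

*Proof.* We prove the second statement. Take the competitor of Lemma 2 for $(c,\Sigma)$, and use it in all the folds. If $b^j$ lists the class means of fold $j$, Lemma 1 gives:
$$
\widehat{\mathrm{PI}}\le I(Y;Y')+\frac1k\sum_jQ(\Sigma_j^{-1}a^j,b^j).
$$
For each pair $(y,z)$, apply Lemma 3 to $v_j=b^j_y-b^j_z$. Since the folds are balanced, $v=c_y-c_z$ and $u_j=a^j_y-a^j_z$. Averaging over the distribution of $(Y,Y')$, we obtain:
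$$
\widehat{\mathrm{PI}}\le I(Y;Y')+Q(\Sigma_*^{-1}c,c)\le\lambda\Big(I(Y;Y')+Q(\Sigma^{-1}c,c)\Big)\le2\lambda\,\mathrm{HI}(c,\Sigma).\qquad\square
$$

We next specialize this result to the case where both the means and the covariance are re-estimated in each fold.

**Corollary 1.** *Let $k=n\ge3$. Let $\hat\Sigma$ be the unbiased pooled covariance of all the traces, assumed invertible, and let $\Sigma_j$ be that of the traces outside fold $j$. If $\Sigma_j\succeq(1-\eta)\hat\Sigma$ for all $j$, with $0\le\eta<1$, then:*
$$
\widehat{\mathrm{PI}}\le\Big(2+\frac{n^2}{2(n-1)^2}\cdot\frac{\eta}{1-\eta}\Big)\,\mathrm{HI}(c,\hat\Sigma).
$$

*Proof.* The matrix $\hat\Sigma$ is the average of $\frac12(l-l')(l-l')^T$ over all pairs of traces of the same class. The matrix $\Sigma_j$ is the same average over the pairs that avoid fold $j$. Each pair avoids $n-2$ folds, so $\bar\Sigma=\hat\Sigma$. Removing traces cannot increase a centered scatter matrix, so we also have $(n-2)\Sigma_j\preceq(n-1)\hat\Sigma$.

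Choose coordinates in which $\hat\Sigma=\mathrm{Id}$. The eigenvalues of $\Sigma_j$ lie between $s_0=1-\eta$ and $s_1=\frac{n-1}{n-2}$, and on this interval $1/s\le(s_0+s_1-s)/(s_0s_1)$. Averaging over $j$ gives:
$$
\frac1k\sum_j\Sigma_j^{-1}\preceq\frac{s_0+s_1-1}{s_0s_1}\,\mathrm{Id}=\Big(1+\frac{\eta}{(n-1)(1-\eta)}\Big)\mathrm{Id}.
$$
Theorem 2 therefore applies with $\Sigma=\hat\Sigma$ and $\lambda=1+\frac{n^2\eta}{4(n-1)^2(1-\eta)}$. □

The smallest admissible $\eta$ can be computed from the data. It is the largest fraction of the estimated variance, in any direction, that disappears when one fold is removed.

**Additional observation.** Suppose that the traces are sampled independently from a device, and that $\Sigma$ is fixed or estimated from separate traces. Let $\mathrm{PI}_n$ and $\mathrm{HI}_n$ be the PI on this device and the HI of the template whose means are estimated from $n$ traces per class. For $k=n\ge2$, each fold is independent of its template, so $\mathsf E\,\widehat{\mathrm{PI}}=\mathsf E\,\mathrm{PI}_{n-1}$. Theorem 2 then gives, for every device:
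$$
\mathsf E\,\mathrm{PI}_{n-1}\le2\,\mathsf E\,\mathrm{HI}_n .
$$

### 3.4 Bounds for other model families

We say that an exponential family $\mathcal F$ *attains its means* if for every $\theta$ there is a point $l_\theta$ with $T(l_\theta)=\nabla A(\theta)$. Examples are Gaussian location families, centered univariate Gaussians with unknown variance, and gamma distributions with a fixed shape. Histograms do not have this property.

Let $R(\mathcal F)$ be the supremum of PI/HI over all $q$, all $\mathcal F$-templates, and all devices to which they are matched. We compare it with the asymmetry coefficient:
$$
\kappa=\sup_{\theta\ne\theta'}\frac{\mathrm{KL}(f_\theta\|f_{\theta'})}{\mathrm{KL}(f_{\theta'}\|f_\theta)}\in[1,\infty].
$$

**Theorem 3.** *If $\mathcal F$ attains its means, then:*
$$
1+\kappa\le R(\mathcal F)\le e\,(1+\kappa).
$$
*Moreover, $R(\mathcal F)=2$ if and only if $T$ is Gaussian under every $f_\theta$, with a covariance that does not depend on $\theta$.*

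*Proof.* For the lower bound, take the model of Lemma 5 with $f=f_\theta$ and $g=f_{\theta'}$. Consider the device that outputs $l_\theta$ in component $Y$ and $l_{\theta'}$ in all the others. The model is matched to it, and equality holds in Lemma 4. As $q\to\infty$, the PI tends to $u+v$ while the HI stays at most $u$. Hence $R(\mathcal F)\ge1+v/u$, and we take the supremum over $\theta\neq\theta'$.

For the upper bound, assume that $\kappa<\infty$. Fix $\theta\ne\theta'$, let $\theta_t=\theta+t(\theta'-\theta)$ for $0\le t\le1$, and set:
$$
F(t)=\mathrm{KL}(f_\theta\|f_{\theta_t})=A(\theta_t)-A(\theta)-t\langle\nabla A(\theta),\theta'-\theta\rangle .
$$
The reverse divergence is $\mathrm{KL}(f_{\theta_t}\|f_\theta)=tF'(t)-F(t)$. The definition of $\kappa$ thus gives $tF'(t)\ge(1+1/\kappa)F(t)$, so $F(t)/t^{1+1/\kappa}$ is non-decreasing. It follows that:
$$
-\ln\int f_\theta^{1-\alpha}f_{\theta'}^\alpha=\alpha F(1)-F(\alpha)\ge\alpha(1-\alpha^{1/\kappa})F(1).
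$$
For $\alpha=(\kappa/(1+\kappa))^\kappa\ge1/e$, the coefficient of $F(1)$ is at least $1/(e(1+\kappa))$. Both divergences are additive over components, so $K\le e(1+\kappa)C_\alpha$ for every $\mathcal F$-template. We conclude with Lemma 4 and Equation 5.

Finally, suppose that $R(\mathcal F)=2$. Then $\kappa=1$ and the divergence is symmetric, so $tF'=2F$ and $F(t)=t^2F(1)$ on every segment. All third directional derivatives of $A$ vanish, so $A$ is quadratic. The moment generating function of $T$ under $f_\theta$ is $\exp(A(\theta+\xi)-A(\theta))$ for small $\xi$. Hence $T$ is Gaussian with the constant covariance $\nabla^2A$.

Conversely, suppose that $T$ is Gaussian with a constant covariance. The vector $(T(L_i))_i$ is sufficient for the model, so the likelihood ratios of an $\mathcal F$-template are those of a pooled template for this vector. Matching means that this pooled template has the correct means. Theorem 1 gives $R(\mathcal F)\le2$, and the lower bound gives equality. □

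Centered Gaussians with unknown variance have $\kappa=\infty$, so no constant can work for all Gaussian templates. Let $R_q$ be the supremum of PI/HI over all dimensions, all Gaussian templates with $q$ classes, and all devices to which they are matched.

**Theorem 4.** *As $q\to\infty$:*
$$
R_q=(2+o(1))\,\frac{\ln q}{\ln\ln q}.
$$
*However, a matched Gaussian template with $\Sigma_y\preceq\beta\Sigma_z$ for all $y,z$ satisfies $\mathrm{PI}\le2(1+\beta)\,\mathrm{HI}$.*

*Proof.* The last statement follows from Lemma 4, Lemma 6 with $\alpha=1/2$, and Equation 5.

For the lower bound on $R_q$, take the model of Lemma 5 with $f=\mathcal N(0,1/r)$ and $g=\mathcal N(0,1)$, where $r>1$. Consider the device whose component $Y$ equals $\pm r^{-1/2}$ and whose other components equal $\pm1$, with independent uniform signs. The template is matched. Its likelihood ratios depend only on the squared components, so equality holds in Lemma 4. Since $u=\frac12(\ln r-1+\frac1r)$ and $u+v=\frac{(r-1)^2}{2r}$, we get:
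$$
\mathrm{PI}=-\ln\Big(\frac1q+\frac{q-1}q\,e^{-(r-1)^2/(2r)}\Big),\qquad\mathrm{HI}\le\frac12\Big(\ln r-1+\frac1r\Big).\tag{11}
$$
For $r=2\ln q$, this gives $\mathrm{PI}\ge\ln q-\ln(1+e)$ and $\mathrm{HI}\le\frac12\ln(2\ln q)$, as required.

For the upper bound, we first truncate the divergences. Let $\tau=\ln(1+q\ln q)$ and $K_\tau=\min(K,\tau)$, entry by entry. Fix $y$. Let $s$ and $s_\tau$ be the averages over $z$ of $e^{-K(y,z)}$ and $e^{-K_\tau(y,z)}$, and let $\omega$ be the fraction of classes $z$ with $K(y,z)>\tau$. We have:
$$
s\ge\frac1q,\qquad s_\tau\le s+\omega e^{-\tau},\qquad-\ln s_\tau\ge1-s_\tau\ge\omega(1-e^{-\tau}).
$$
Therefore:
$$
\ln\frac{s_\tau}s\le q\,\omega\,e^{-\tau}\le\frac q{e^\tau-1}(-\ln s_\tau)=\frac{-\ln s_\tau}{\ln q}.
$$
Averaging over $y$ yields $\Phi(K)\le(1+1/\ln q)\,\Phi(K_\tau)$.

For large $q$, we now apply Lemma 6 with $\alpha=1/\ln\tau$ and $\beta=\tau/(\ln\tau)^2$. Every pair of classes satisfies:
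$$
K\le o(\tau/\ln\tau)\cdot C_\alpha\qquad\text{or}\qquad C_\alpha\ge\big(\tfrac12-o(1)\big)\ln\tau,
$$
where the error terms depend only on $q$. In both cases $K_\tau\le(2+o(1))\frac{\tau}{\ln\tau}C_\alpha$. Lemma 4 and Equation 5 then give $\mathrm{PI}\le(2+o(1))\frac{\tau}{\ln\tau}\mathrm{HI}$, and $\tau\sim\ln q$. □

### 3.5 Discussion and application of the results

First, our bounds can be evaluated without integration. By Equation 3, a pooled template with the correct means satisfies:
$$
\mathrm{PI}\le\ln\det(\mathrm{Id}+\Sigma^{-1}B).
$$
In one dimension, if $\Sigma$ is the true pooled variance, this reads $\mathrm{PI}\le-\ln(1-\rho^2)$, where $\rho$ is the correlation between $L$ and its class mean. This is twice the approximation in Equation 24 of [1]. Doubling that approximation thus turns it into a bound that holds at every noise level and for every noise shape.

Second, applying Theorem 1 to the noise-free device $L=a_Y$ shows that $\mathrm{HI}\le\Phi(K)\le2\,\mathrm{HI}$ for pooled templates. The pairwise lower bound of [9, 12] gives this with a factor 4, since $C_{1/2}=K/4$ in that case.

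Third, our results concern the PI of a given model. They do not bound the MI: the noise-free device has $\mathrm{MI}=\ln q$ as soon as the $a_y$ are distinct, however small the HI is. Nor does a small PI by itself exclude a successful attack [11]. Worst-case security claims still need a bound on the MI, such as the empirical HI of [1].

## 4 Numerical illustration

The following two examples are computed in closed form, and show that the gaps appear at moderate parameter values.

**Pooled template with rare outliers.** Let $q=2$, with class means $\pm1/4$. Let the additive noise be zero with probability $1-10^{-4}$, and $\pm100$ with a uniform sign otherwise, so that its variance is 1. The log-likelihood ratio of the matched template in favor of the correct class is $\Lambda=1/8$ without an outlier, and $\Lambda=1/8\pm50$ with one. Hence:
$$
\mathrm{PI}=\mathsf E\ln\frac2{1+e^{-\Lambda}}>0.0580,\qquad\mathrm{HI}\le\frac12\ln\frac{17}{16}<0.0304 .
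$$
The ratio exceeds 1.9.

**One covariance per class, for a byte.** Take $q=256$ and $r=10$ in Equation 11. The template has the exact means and covariances of the device. Its HI is below 1.02 bits, while its PI is above 5.55 bits. The ratio exceeds 5.4, so the factor 2 of Theorem 1 already fails for 8-bit targets once the covariance is not pooled.

## 5 Conclusions

The shortcut proposed in [1], which replaces a cross-validated PI by an HI, can be made rigorous for pooled Gaussian templates at the cost of a factor 2. This factor is optimal, and it does not depend on the noise distribution, the dimension or the number of classes. Errors on the means and re-estimated covariances are covered by explicit corrections. With one covariance per class, the PI can instead be exponentially larger than the HI, even when the first two moments are exact.

We leave two questions open. One is whether $R(\mathcal F)=1+\kappa$ in Theorem 3, which we have proved only for $\kappa=1$ and $\kappa=\infty$. The other is how the ratio in Theorem 4 behaves in a fixed dimension, since our extremal example uses $q$ dimensions.
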